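\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\renewcommand{\vec}[1]{\bm{#1}}
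\newcommand{\set}[1]{\mathbf{#1}}
\newcommand{\eps}{\vec{\varepsilon}}

\title{The Distance between Regularized Gaussian Distributions\\ and Bayesian Posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Solving a regularized least squares problem with randomly perturbed data produces samples from a regularized Gaussian distribution. This distribution can be read as a posterior, but in general only for a prior that depends on the data. In this paper, we study how well it can be matched by a prior that does not. For Gaussian noise of known level and any convex regularization function for which the problem is solvable, we prove that its overlap with the posterior of any fixed prior, averaged over the noise, is at most $\exp(-\alpha V)$. Here $\alpha>0$ is a universal constant and $V$ is computed from the mean Jacobian of the solution map. For piecewise linear regularization, $V$ measures how much the sparsity pattern varies. The proof rests on a sharp exponential inequality satisfied by all such posteriors, and examples show that the exponent is optimal as a function of $V$ up to a constant factor. For lasso, total variation and nonnegativity constraints, we show that $V$ is of the order of the dimension $n$, provided that the underlying Gaussian is well conditioned and that the forward operator, the data and the regularization strength are scaled uniformly in $n$. In that regime, any correction that selects among regularized Gaussian samples needs exponentially many of them to approximate a posterior.
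\end{abstract}

\section{Introduction}
Suppose that a signal $\vec{x}\in\reals^n$ is observed through $\vec{b}=A\vec{x}+\vec{e}$, with $A\in\reals^{m\times n}$ and noise $\vec{e}\sim\Normal(\vec{0},\lambda^{-1}I)$ of known precision $\lambda$. A Bayesian analysis fixes a prior $\pi$ before $\vec{b}$ is seen and reports the posterior
\begin{equation}\label{eq:posterior}
P^\pi_{\vec{b}}(\mathrm{d}\vec{x})\,\propto\,\exp\left(-\frac{\lambda}{2}\|A\vec{x}-\vec{b}\|^2\right)\pi(\mathrm{d}\vec{x}).
\end{equation}
Samples from \eqref{eq:posterior} can only be sparse if $\pi$ gives mass to low-dimensional sets, and such posteriors are often hard to sample. Everink, Dong and Andersen \cite{everink2023sparse}, building on \cite{bardsley2012mcmc,everink2023projected}, proposed to report instead the distribution $Q_{\vec{b}}$ of
\begin{equation}\label{eq:rto}
\argmin_{\vec{x}\in\reals^n}\left\{\frac{\lambda}{2}\|A\vec{x}-\hat{\vec{b}}\|^2+\frac{\delta}{2}\|L\vec{x}-\hat{\vec{c}}\|^2+f(\vec{x})\right\},
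\end{equation}
where $L\in\reals^{k\times n}$, $f$ is convex, and $\hat{\vec{b}}\sim\Normal(\vec{b},\lambda^{-1}I)$ and $\hat{\vec{c}}\sim\Normal(\vec{c},\delta^{-1}I)$ are independent. We allow $k=0$, in which case the second term is absent. Each sample from this \emph{regularized Gaussian} costs one convex optimization problem, and the method is available in general-purpose software \cite{everink2025framework}.

For $f=0$, problem \eqref{eq:rto} samples a Gaussian posterior exactly \cite{orieux2012sampling}. For piecewise linear $f$ and a strongly convex quadratic part, it is shown in \cite{everink2023sparse} that on each face of $f$, the distribution $Q_{\vec{b}}$ is proportional to the posterior of the prior $\exp(-\frac{\delta}{2}\|L\vec{x}-\vec{c}\|^2-f(\vec{x}))$. Hence $Q_{\vec{b}}$ is the posterior of a variable dimension model. The prior weights of the faces, however, generally change with the data \cite[Subsection 3.1]{everink2023sparse}. One may hope to strengthen this result by finding fixed weights, or an entirely different fixed prior, whose posterior is close to $Q_{\vec{b}}$ for typical data.

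The data dependence itself is well known. Laumont, Dong and Andersen \cite{laumont2024sampling} point out that it violates Bayes' rule, and they observe numerically that $Q_{\vec{b}}$ is more concentrated than a smoothed total variation posterior. Astfalck et al.\ \cite[Theorem 3 and Corollary 2]{astfalck2026posterior} write a general projected posterior as the posterior of an empirical prior, and note that this prior is free of the data only if the projected posterior is already Bayesian. The corresponding question for point estimates, whether a regularized solution is a posterior mean, is studied in \cite{gribonval2011should,gribonval2013reconciling,liu2026regularizer}. We are not aware of an earlier lower bound on the distance between $Q_{\vec{b}}$ and $P^\pi_{\vec{b}}$ that holds for all priors.

In this paper, we prove such a bound for every convex $f$ for which \eqref{eq:rto} is solvable. Write $\ov(P,Q)=\int\min(\mathrm{d}P,\mathrm{d}Q)$ for the overlap of two distributions, which is one minus their total variation distance. Let $\vec{b}=A\vec{x}_0+\vec{e}$ for a fixed signal $\vec{x}_0$. We show that
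\begin{equation}\label{eq:intro}
\sup_\pi\ \E\ov(Q_{\vec{b}},P^\pi_{\vec{b}})\le\exp(-\alpha V),
\end{equation}
where $\alpha>0$ is a universal constant. When $k=0$, we have $V=\|M-M^2\|_F^2$, where $M$ is the mean Jacobian of the map from $\hat{\vec{b}}$ to the fitted data. For example, in lasso or nonnegative denoising, $V=\sum_ip_i^2(1-p_i)^2$, where $p_i$ is the probability that the $i$th component of a sample is nonzero. The prior in \eqref{eq:intro} may be improper, may give mass to sparse vectors, and may depend on $A$, $f$ and even $\vec{x}_0$.

The proof starts from the second-order Tweedie identity \cite{hatsell1971geometric,efron2011tweedie}. It says that, in units of the noise, the posterior covariance of $A\vec{x}$ equals the Jacobian of its posterior mean. A regularized Gaussian has too little covariance to satisfy this identity. A mismatch of moments does not by itself bound the overlap, because a posterior can carry much of its variance on a set of small probability. Our main tool is therefore an exponential inequality that holds for all priors, with equality for Gaussian ones. It gives a single test that distinguishes one regularized Gaussian sample from a sample of any posterior.

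Section \ref{sec:theory} proves this inequality and quantifies the lack of covariance. Section \ref{sec:distance} derives \eqref{eq:intro}, together with bounds in Kullback--Leibler divergence and Wasserstein distance, and gives examples that match them up to constants. In Section \ref{sec:sparsity}, we show that $V$ is of order $n$ for lasso, total variation and nonnegativity constraints, under conditioning and scaling assumptions that allow $A$ to be singular.

\section{Posteriors and regularized Gaussians}\label{sec:theory}
We first define $V$. We then derive an inequality for posteriors in Subsection \ref{subsec:posteriors} and show in Subsection \ref{subsec:underdispersion} that regularized Gaussians with $V>0$ violate it. Throughout, $\|\cdot\|$ denotes the Euclidean or spectral norm and $\|\cdot\|_F$ the Frobenius norm.

\subsection{General setting}\label{subsec:setting}
By a \emph{prior} we mean a nonzero Borel measure $\pi$ on $\reals^n$ for which \eqref{eq:posterior} can be normalized for every $\vec{b}$.

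\begin{assumption}\label{as:setting}
The function $f:\reals^n\to\reals\cup\{\infty\}$ is proper, lower semi-continuous and convex, and \eqref{eq:rto} has a solution for all $\hat{\vec{b}}$ and $\hat{\vec{c}}$. If there are several, we take the one of least norm. The data are distributed as $\vec{b}\sim\Normal(\vec{b}_0,\sigma^2\lambda^{-1}I)$, with $\vec{b}_0\in\reals^m$ and $0<\sigma\le1$.
\end{assumption}

No rank condition is imposed on $A$ or $L$. The main case is $\sigma=1$ and $\vec{b}_0=A\vec{x}_0$. A smaller $\sigma$ only asks the prior to work for data in a smaller neighborhood of $\vec{b}_0$. Unless stated otherwise, expectations are over both the data and the perturbations.

Define the scaled quantities
\begin{equation*}
\hat{A}=\begin{bmatrix}\sqrt{\lambda}A\\ \sqrt{\delta}L\end{bmatrix},\qquad
\vec{z}=\begin{bmatrix}\sqrt{\lambda}\hat{\vec{b}}\\ \sqrt{\delta}\hat{\vec{c}}\end{bmatrix},\qquad
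\vec{y}=\sqrt{\lambda}\vec{b},\qquad S=\begin{bmatrix}I_m&0\end{bmatrix}\in\reals^{m\times(m+k)},
\end{equation*}
and let $\vec{z}_0=\E\vec{z}$ and $\vec{y}_0=\E\vec{y}$. The solution $\vec{x}(\vec{z})$ of \eqref{eq:rto} depends only on $\hat{A}^T\vec{z}$. With $T(\vec{z})=\hat{A}\vec{x}(\vec{z})$, the optimality condition reads
\begin{equation}\label{eq:optimality}
\vec{v}(\vec{z}):=\hat{A}^T(\vec{z}-T(\vec{z}))\in\partial f(\vec{x}(\vec{z})).
\end{equation}
Monotonicity of $\partial f$ gives $(\vec{z}-\vec{z}')^T(T(\vec{z})-T(\vec{z}'))\ge\|T(\vec{z})-T(\vec{z}')\|^2$, so $T$ is monotone and $1$-Lipschitz. Moreover, $T$ is a continuous selection of subgradients of the convex function $\vec{z}\mapsto\max_{\vec{x}}\{\vec{z}^T\hat{A}\vec{x}-\frac12\|\hat{A}\vec{x}\|^2-f(\vec{x})\}$, and hence is its gradient. The Jacobian $J=\nabla T$ therefore exists almost everywhere, is symmetric, and satisfies $0\preceq J\preceq I$ and $\range(J)\subseteq\range(\hat{A})$.

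\begin{definition}\label{def:V}
Under Assumption \ref{as:setting}, let
\begin{equation*}
M=\E J(\vec{z}),\qquad K=SMS^T,\qquad N=S(M-M^2)S^T,\qquad V=\|N\|_F^2.
\end{equation*}
\end{definition}

Note that $0\preceq K\preceq I$, $0\preceq N\preceq I/4$ and $\rank(N)\le n$, so $V\le n/16$. Because $J^2\preceq J$, we also have
\begin{equation}\label{eq:variance_J}
\E\,S(J-M)^2S^T\preceq N.
\end{equation}
For piecewise linear $f$, the matrix $J$ is almost surely the orthogonal projector onto the image under $\hat{A}$ of the direction space of the face containing $\vec{x}(\vec{z})$; compare \cite{tibshirani2012degrees}. Then \eqref{eq:variance_J} is an equality, and $N$ is the data block of the variance of this projector.

\subsection{An inequality for all posteriors}\label{subsec:posteriors}
If $\vec{x}\sim P^\pi_{\vec{b}}$, then $\vec{w}=\sqrt{\lambda}A\vec{x}$ has a distribution proportional to $\exp(\vec{w}^T\vec{y})\nu(\mathrm{d}\vec{w})$, where $\nu$ is the image of the measure $\exp(-\frac{\lambda}{2}\|A\vec{x}\|^2)\pi(\mathrm{d}\vec{x})$. This is the only property of posteriors that we use.

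\begin{theorem}\label{thm:tweedie}
Let $\nu$ be a nonzero Borel measure on $\reals^m$ whose Laplace transform is finite everywhere. Let $\vec{u},\vec{a}\in\reals^m$, let $s>0$, and let $H$ and $K$ be any symmetric positive semidefinite matrices of order $m$. Suppose that $\vec{y}=\vec{u}+\eps$ with $\eps\sim\Normal(\vec{0},sI)$, and that the distribution of $\vec{w}$ given $\vec{y}$ is proportional to $\exp(\vec{w}^T\vec{y})\nu(\mathrm{d}\vec{w})$. Then the residual $\vec{r}=\vec{w}-\vec{a}-K\eps$ satisfies
\begin{equation}\label{eq:tweedie}
\E\exp\left(\vec{r}^TH\eps-s\,\vec{r}^T\left(H+\tfrac12H^2\right)\vec{r}\right)\le\det(I+2sHK)^{-1/2}.
\end{equation}
Equality holds when $\vec{w}\,|\,\vec{y}\sim\Normal(\vec{a}+K\eps,K)$.
\end{theorem}

\begin{proof}
Replacing $(\vec{y},\vec{w},K)$ by $(\eps/\sqrt{s},\sqrt{s}(\vec{w}-\vec{a}),sK)$ preserves the form of the conditional distribution. We may therefore assume that $\vec{u}=\vec{a}=\vec{0}$ and $s=1$. Denote the left-hand side of \eqref{eq:tweedie} by $\mathcal{I}(\nu)$.

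For $\nu_0=\Normal(\vec{0},K)$ we have $\vec{w}\,|\,\vec{y}\sim\Normal(K\vec{y},K)$, so $\vec{r}\sim\Normal(\vec{0},K)$ is independent of $\vec{y}$. Integrating over $\vec{y}$ first gives
\begin{equation*}
\mathcal{I}(\nu_0)=\E\exp(-\vec{r}^TH\vec{r})=\det(I+2HK)^{-1/2}.
\end{equation*}
It remains to show that $\mathcal{I}(\nu)\le\mathcal{I}(\nu_0)$.

Let $B=2H+H^2$, $D=(2I+H)^{-1}$ and $R=K+D\succ0$. Since $BD=H$ and $DBD=I-2D$, completing the square gives
\begin{equation}\label{eq:square}
\vec{r}^TH\vec{y}-\tfrac12\vec{r}^TB\vec{r}-\tfrac12\|\vec{y}\|^2=-\tfrac12(\vec{w}-R\vec{y})^TB(\vec{w}-R\vec{y})-\vec{y}^TD\vec{y}.
\end{equation}
Define
\begin{align*}
\varphi(\vec{y})&=\int\exp\left(\vec{w}^T\vec{y}-\tfrac12\vec{y}^TR\vec{y}\right)\nu(\mathrm{d}\vec{w}),\\
\psi(\vec{y})&=\int\exp\left(\vec{w}^T\vec{y}-\tfrac12\vec{y}^TR\vec{y}-\tfrac12(\vec{w}-R\vec{y})^TB(\vec{w}-R\vec{y})\right)\nu(\mathrm{d}\vec{w}),
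\end{align*}
and let $\varphi_0$ and $\psi_0$ be the same functions for $\nu_0$. Then $\varphi_0(\vec{y})=\exp(-\frac12\vec{y}^TD\vec{y})$, so \eqref{eq:square} yields
\begin{equation}\label{eq:I}
\mathcal{I}(\nu)=(2\pi)^{-m/2}\int\frac{\psi}{\varphi}\,\varphi_0^2\,\mathrm{d}\vec{y}.
\end{equation}

For fixed $\vec{w}$, the integrands of $\varphi$ and $\psi$ are Gaussian functions of $\vec{y}$ with the same center $R^{-1}\vec{w}$ and the same maximum. Their precision matrices are $R$ and $R+RBR$. Let $\Gamma=R^{-1}-(R+RBR)^{-1}\succeq0$, and let $\G$ denote convolution with $\Normal(\vec{0},\Gamma/2)$ multiplied by the constant $\det(I+BR)^{1/4}$. It follows that
\begin{equation*}
\varphi=\G\G\psi\qquad\text{and}\qquad\varphi_0=\G\G\psi_0.
\end{equation*}
The function $\G\psi$ is positive, and it is finite because it is at most a constant multiple of $\varphi$. By the Cauchy--Schwarz inequality,
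\begin{equation*}
\frac{\varphi_0^2}{\varphi}=\frac{(\G\G\psi_0)^2}{\G\G\psi}\le\G\left(\frac{(\G\psi_0)^2}{\G\psi}\right).
\end{equation*}
Multiply by $\psi$ and integrate. Because $\G$ is symmetric and all functions are nonnegative,
\begin{equation*}
\int\frac{\psi}{\varphi}\varphi_0^2\le\int\G\psi\cdot\frac{(\G\psi_0)^2}{\G\psi}=\int(\G\psi_0)^2=\int\psi_0\varphi_0.
\end{equation*}
By \eqref{eq:I}, this is the inequality $\mathcal{I}(\nu)\le\mathcal{I}(\nu_0)$.
\end{proof}

\subsection{Underdispersion}\label{subsec:underdispersion}
From now on, $K$ is the matrix of Definition \ref{def:V}. Let $s=\sigma^2/4$ and split the randomness as
\begin{equation*}
\vec{u}=\vec{y}_0+\sqrt{3s}\,\vec{g}_1,\qquad\eps=\sqrt{s}\,\vec{g}_2,\qquad\vec{y}=\vec{u}+\eps,\qquad\vec{z}=\vec{z}_0+S^T(\vec{y}-\vec{y}_0)+\vec{\xi},
\end{equation*}
where $\vec{g}_1$, $\vec{g}_2$ and $\vec{\xi}$ are independent standard Gaussian vectors. Let $\vec{a}(\vec{u})=\E[ST(\vec{z})\,|\,\vec{u}]$. For $H\succeq0$, define the following functions of $(\vec{u},\vec{b},\vec{x})$:
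\begin{align}
\vec{r}&=\sqrt{\lambda}A\vec{x}-\vec{a}(\vec{u})-K\eps,\nonumber\\
\Psi_H&=\vec{r}^TH\eps-s\,\vec{r}^T\left(H+\tfrac12H^2\right)\vec{r}+\tfrac12\log\det(I+2sHK).\label{eq:statistic}
\end{align}
We write $\E_Q$ when $\vec{x}$ given $(\vec{u},\vec{b})$ is drawn from $Q_{\vec{b}}$, and $\E_\pi$ when it is drawn from $P^\pi_{\vec{b}}$. Probabilities are denoted similarly. Applying Theorem \ref{thm:tweedie} conditionally on $\vec{u}$ gives
\begin{equation}\label{eq:evalue}
\E_\pi\exp(\Psi_H)\le1\qquad\text{for every prior }\pi.
\end{equation}
In the language of \cite{grunwald2024safe}, $\exp(\Psi_H)$ is an e-variable for the hypothesis that $\vec{x}$ is a posterior sample.

For the regularized Gaussian, the residual is too small. The next lemma is a variant of the fact that the Gaussian Poincar\'e constant is halved for functions orthogonal to the affine functions; see, e.g., \cite{cordero2004conjecture}.

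\begin{lemma}\label{lem:covariance}
Under Assumption \ref{as:setting}, we have $\E_Q\,\vec{r}\eps^T=0$ and
\begin{equation*}
C:=\E_Q\,\vec{r}\vec{r}^T\preceq K-\tfrac18N.
\end{equation*}
\end{lemma}

\begin{proof}
Here $\sqrt{\lambda}A\vec{x}=ST(\vec{z})$. Gaussian integration by parts gives $\E\,ST(\vec{z})\eps^T=sK$, which proves the first claim.

Fix $\vec{\theta}\in\reals^m$ and write
\begin{equation*}
\vec{\theta}^TST(\vec{z})=\E[\vec{\theta}^TST(\vec{z})]+\vec{\theta}^TSM(\vec{z}-\vec{z}_0)+h(\vec{z}).
\end{equation*}
Then $\E h=0$ and $\nabla h=(J-M)S^T\vec{\theta}$. Thus $\E\nabla h=\vec{0}$, and $\E\|\nabla h\|^2\le\vec{\theta}^TN\vec{\theta}$ by \eqref{eq:variance_J}. Subtracting the conditional expectation given $\vec{u}$, we obtain
\begin{equation*}
\vec{\theta}^T\vec{r}=\vec{\theta}^TSM\vec{\xi}+\left(h-\E[h\,|\,\vec{u}]\right).
\end{equation*}
The two terms are uncorrelated, since $\E[h\vec{\xi}]=\E\nabla h=\vec{0}$ and $\vec{\xi}$ is independent of $\vec{u}$. The first has variance $\vec{\theta}^T(K-N)\vec{\theta}$. It is therefore enough to show that
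\begin{equation}\label{eq:poincare}
\E\left(h-\E[h\,|\,\vec{u}]\right)^2\le\tfrac78\,\E\|\nabla h\|^2.
\end{equation}

The first $m$ coordinates of $\vec{z}$ have variance $\tau^2=1+4s\le2$, and each has squared correlation $\rho=3s/\tau^2\le3/8$ with the corresponding coordinate of $\vec{u}$. The last $k$ coordinates have variance one and are independent of $\vec{u}$. Expand $h$ in Hermite polynomials of the standardized coordinates. Let $h_{ij}$ be the squared $L^2$ norm of the part with degree $i$ in the first group and degree $j$ in the second. Then $h_{ij}=0$ for $i+j\le1$, and
\begin{equation*}
\E\left(h-\E[h\,|\,\vec{u}]\right)^2=\sum_{i\ge2}(1-\rho^i)h_{i0}+\sum_{i\ge0,\,j\ge1}h_{ij},\qquad
\E\|\nabla h\|^2=\sum_{i,j}\left(\frac{i}{\tau^2}+j\right)h_{ij}.
\end{equation*}
If $j\ge1$ and $i+j\ge2$, then $i/\tau^2+j\ge3/2$. If $j=0$ and $i\ge2$, then
\begin{equation*}
1-\rho^i\le\frac{i}{2}(1-\rho^2)=\frac{(1+s)(1+\rho)}{2}\cdot\frac{i}{\tau^2}\le\frac{55}{64}\cdot\frac{i}{\tau^2}.
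\end{equation*}
Comparing the sums term by term proves \eqref{eq:poincare}.
\end{proof}

To control the fluctuations of $\Psi_H$, we use an inequality of Bobkov and G\"otze \cite{bobkov1999exponential}. If $\vec{g}$ is a standard Gaussian vector and $F$ is locally Lipschitz with $\E|F(\vec{g})|<\infty$, then
\begin{equation}\label{eq:BG}
\E\exp\left(F(\vec{g})-\E F(\vec{g})\right)\le\E\exp\left(\|\nabla F(\vec{g})\|^2\right).
\end{equation}

\begin{lemma}\label{lem:statistic}
Under Assumption \ref{as:setting}, for every $H\succeq0$,
\begin{equation}\label{eq:mean}
\E_Q\Psi_H\ge s\left(\tfrac18\tr(HN)-\tfrac34\tr(H^2K)\right).
\end{equation}
Furthermore, for $H=N/320$,
\begin{equation}\label{eq:lower_tail}
\E_Q\exp(-\Psi_H)\le\exp\left(-\sigma^2V/20480\right).
\end{equation}
\end{lemma}

\begin{proof}
The eigenvalues of $HK$ are nonnegative. Using $\log(1+t)\ge t-t^2/2$ for $t\ge0$, together with $K\preceq I$ and $s\le1/4$, we get
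\begin{equation*}
\tfrac12\log\det(I+2sHK)\ge s\tr(HK)-s^2\tr(HKHK)\ge s\tr(HK)-\tfrac{s}{4}\tr(H^2K).
\end{equation*}
The other terms of \eqref{eq:statistic} have total mean $-s\tr(HC)-\frac{s}{2}\tr(H^2C)$. Hence \eqref{eq:mean} follows from Lemma \ref{lem:covariance}.

Now let $H=N/320$, so that $\|H\|\le1/1280$. As a function of $(\vec{g}_1,\vec{g}_2,\vec{\xi})$, the residual $\vec{r}$ has Jacobian
\begin{equation*}
\begin{bmatrix}\sqrt{3s}\left(SJS^T-\E[SJS^T\,|\,\vec{u}]\right)&\ \sqrt{s}\left(SJS^T-K\right)&\ SJ\end{bmatrix}.
\end{equation*}
A difference of two symmetric matrices between $0$ and $I$ has norm at most one. The squared norm of this Jacobian is therefore at most $4s+1\le2$, and
\begin{align*}
\|\nabla\Psi_H\|&\le\sqrt{2}\left(\sqrt{s}\|H\vec{g}_2\|+2s\left(1+\tfrac12\|H\|\right)\|H\vec{r}\|\right)+\sqrt{s}\|H\vec{r}\|\\
&\le\sqrt{s}\left(\sqrt{2}\|H\vec{g}_2\|+\tfrac52\|H\vec{r}\|\right).
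\end{align*}
Consequently,
\begin{equation*}
\|\nabla\Psi_H\|^2\le\Phi:=9s\left(\|H\vec{g}_2\|^2+\|H\vec{r}\|^2\right).
\end{equation*}

Since $C\preceq I$, we have $\E\Phi\le18s\|H\|_F^2$. The vector $(H\vec{g}_2,H\vec{r})$ has Lipschitz constant at most $\sqrt{3}\|H\|$. This implies $\|\nabla\Phi\|^2\le108s\|H\|^2\Phi\le\Phi/19$. It also implies $\E e^\Phi<\infty$, because $27s\|H\|^2<1/2$. By \eqref{eq:BG} and Jensen's inequality,
\begin{equation*}
\log\E e^\Phi\le\E\Phi+\tfrac1{19}\log\E e^\Phi,\qquad\text{so}\qquad\log\E e^\Phi\le19s\|H\|_F^2.
\end{equation*}
Applying \eqref{eq:BG} to $-\Psi_H$ and using \eqref{eq:mean}, we conclude that
\begin{equation*}
\log\E_Q\exp(-\Psi_H)\le-\frac{s}{8}\tr(HN)+20s\|H\|_F^2=-\frac{sV}{5120},
\end{equation*}
which is \eqref{eq:lower_tail}.
\end{proof}

\section{Distance to Bayesian posteriors}\label{sec:distance}
In Subsection \ref{subsec:lower}, we combine the estimates of Section \ref{sec:theory} into lower bounds that hold for all priors. In Subsection \ref{subsec:upper}, we construct priors that show how much these bounds can be improved.

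\subsection{Lower bounds}\label{subsec:lower}

\begin{theorem}\label{thm:main}
Under Assumption \ref{as:setting}, the following statements hold with $\alpha=1/40960$.
\begin{enumerate}
\item[(i)] There is a Borel set $\set{E}\subseteq\reals^m\times\reals^n$ such that, for every prior $\pi$,
\begin{equation*}
\prob_Q\left((\vec{b},\vec{x})\notin\set{E}\right)\le e^{-\alpha\sigma^2V},\qquad
\prob_\pi\left((\vec{b},\vec{x})\in\set{E}\right)\le e^{-\alpha\sigma^2V}.
\end{equation*}
Moreover, $\E\ov(Q_{\vec{b}},P^\pi_{\vec{b}})\le e^{-\alpha\sigma^2V}$ for every prior $\pi$.
\item[(ii)] For every prior $\pi$,
\begin{equation*}
\E\KL(Q_{\vec{b}}\,\|\,P^\pi_{\vec{b}})\ge\sigma^2V/768.
\end{equation*}
If $k=0$, then $V$ can be replaced here by $\tr\left(M(I-M)^2\right)$, which is at least $V$.
\item[(iii)] For every prior $\pi$ and every joint distribution of $(\vec{b},\vec{x},\vec{x}')$ with $\vec{x}\,|\,\vec{b}\sim Q_{\vec{b}}$ and $\vec{x}'\,|\,\vec{b}\sim P^\pi_{\vec{b}}$,
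\begin{equation*}
\lambda\,\E\|A(\vec{x}-\vec{x}')\|^2\ge\sigma^2V/1156.
\end{equation*}
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), take $H=N/320$. Let $\bar\Psi(\vec{b},\vec{x})$ be the average of $\Psi_H$ over the distribution of $\vec{u}$ given $\vec{b}$. Under both $\prob_Q$ and $\prob_\pi$, the vectors $\vec{u}$ and $\vec{x}$ are independent given $\vec{b}$. Thus Jensen's inequality, \eqref{eq:evalue} and \eqref{eq:lower_tail} give
\begin{equation*}
\E_\pi e^{\bar\Psi}\le1\qquad\text{and}\qquad\E_Qe^{-\bar\Psi}\le e^{-2\alpha\sigma^2V}.
\end{equation*}
By Markov's inequality, $\set{E}=\{\bar\Psi>\alpha\sigma^2V\}$ has the stated properties. The two distributions of $(\vec{b},\vec{x})$ have the same marginal in $\vec{b}$, so the Cauchy--Schwarz inequality gives
\begin{equation*}
\E\ov(Q_{\vec{b}},P^\pi_{\vec{b}})\le\int\sqrt{\mathrm{d}\prob_Q\,\mathrm{d}\prob_\pi}\le\left(\E_Qe^{-\bar\Psi}\,\E_\pi e^{\bar\Psi}\right)^{1/2}\le e^{-\alpha\sigma^2V}.
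\end{equation*}

For (ii), the variational formula for relative entropy and \eqref{eq:evalue} give, for every $H\succeq0$,
\begin{equation*}
\E\KL(Q_{\vec{b}}\,\|\,P^\pi_{\vec{b}})\ge\E_Q\Psi_H-\log\E_\pi e^{\Psi_H}\ge\E_Q\Psi_H.
\end{equation*}
The first claim follows from \eqref{eq:mean} with $H=N/12$. If $k=0$, then $K=M$ and $N=M-M^2$, and the second claim follows with $H=(I-M)/12$.

For (iii), let $\vec{\Delta}=\sqrt{\lambda}A(\vec{x}'-\vec{x})$ and $W^2=\E\|\vec{\Delta}\|^2$. We may assume that $W<\infty$ and $V>0$. Draw $\vec{u}$ given $\vec{b}$ independently of $(\vec{x},\vec{x}')$, and let $\vec{r}$ and $\vec{r}'=\vec{r}+\vec{\Delta}$ be the two residuals. By \eqref{eq:evalue} and Jensen's inequality, $\E_\pi\Psi_{tN}\le0$ for all $t>0$. Dividing by $t$ and letting $t\to0$ gives
\begin{equation*}
\E\left[\vec{r}'^TN\eps-s\,\vec{r}'^TN\vec{r}'\right]+s\tr(NK)\le0.
\end{equation*}
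By Lemma \ref{lem:covariance}, the same expression with $\vec{r}$ in place of $\vec{r}'$ is at least $sV/8$. Subtracting, and using $C\preceq I$, $\|N\|\le1/4$ and $s\le1/4$, we obtain
\begin{align*}
\frac{sV}{8}&\le\E\left[-\vec{\Delta}^TN\eps+2s\vec{\Delta}^TN\vec{r}+s\vec{\Delta}^TN\vec{\Delta}\right]\\
&\le W\sqrt{sV}+2sW\sqrt{V}+\frac{sW^2}{4}\le2W\sqrt{sV}+\frac{W^2}{16}.
\end{align*}
This fails if $W\le\sqrt{sV}/17$. Hence $W^2\ge sV/289=\sigma^2V/1156$.
\end{proof}

The second bound in (ii) is useful for very sparse samples, where $M$ has many small eigenvalues. Part (iii) is a Wasserstein bound, so the separation does not depend on samples lying exactly on low-dimensional sets. By the triangle inequality, it persists for approximate solutions of \eqref{eq:rto} whose root mean square error in $\sqrt{\lambda}A\vec{x}$ is small compared with $\sigma\sqrt{V}/34$.

Optimization-based samples are often used as proposals and then corrected. Because the set $\set{E}$ in (i) is likely to contain every proposal, such a correction is expensive for every choice of target prior when $\sigma^2V$ is large.

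\begin{corollary}\label{cor:resampling}
Under Assumption \ref{as:setting}, suppose that an algorithm draws at most $q$ samples from $Q_{\vec{b}}$ and returns one of them by any rule. Let $Q'_{\vec{b}}$ be the distribution of its output. Then, for every prior $\pi$,
\begin{equation*}
\E\ov(Q'_{\vec{b}},P^\pi_{\vec{b}})\le(q+1)e^{-\alpha\sigma^2V}.
\end{equation*}
\end{corollary}

\begin{proof}
By a union bound, the pair formed by $\vec{b}$ and the output lies outside $\set{E}$ with probability at most $qe^{-\alpha\sigma^2V}$. The expected overlap is at most this probability plus $\prob_\pi((\vec{b},\vec{x})\in\set{E})$.
\end{proof}

This covers importance resampling and the independence Metropolis sampler started from a proposal. Theorem \ref{thm:main} also identifies when the Bayesian interpretation holds exactly.

\begin{corollary}\label{cor:rigidity}
Under Assumption \ref{as:setting}, suppose that $A$ has rank $n$. Then the following are equivalent:
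\begin{enumerate}
\item[(i)] there is a prior $\pi$ with $Q_{\vec{b}}=P^\pi_{\vec{b}}$ for almost every $\vec{b}$;
\item[(ii)] $V=0$;
\item[(iii)] $\dom(f)$ is an affine subspace and $f$ is affine on it.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem \ref{thm:main}, (i) implies (ii).

Assume (ii). Since $M-M^2\succeq0$, the equation $N=0$ gives $S(M-M^2)=0$. The map $S$ is injective on $\range(\hat{A})$, so $M=M^2$. Then $\E(J-M)^2\preceq M-M^2=0$, so $T$ is affine with Jacobian $M$. Because $\hat{A}$ has rank $n$, the map $\vec{z}\mapsto(\vec{x}(\vec{z}),\vec{v}(\vec{z}))$ is affine and its image is the whole graph of $\partial f$. Thus $\dom(\partial f)$ is an affine subspace. It equals $\dom(f)$, because $\relint(\dom(f))\subseteq\dom(\partial f)\subseteq\dom(f)$. Finally, $(I-M)M=0$ shows that any two subgradients differ by a vector orthogonal to this subspace. Hence (iii) holds.

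Assume (iii). Then \eqref{eq:rto} is an unconstrained quadratic problem on $\dom(f)$. As in the case $f=0$, its solution follows the posterior of the prior with density $\exp(-\frac{\delta}{2}\|L\vec{x}-\vec{c}\|^2-f(\vec{x}))$ on $\dom(f)$.
\end{proof}

\subsection{Upper bounds}\label{subsec:upper}
A natural candidate for a fixed prior is the data-dependent prior of \cite{everink2023sparse,astfalck2026posterior} evaluated at $\vec{b}_0$, that is,
\begin{equation}\label{eq:frozen}
\pi_0(\mathrm{d}\vec{x})=\exp\left(\frac{\lambda}{2}\|A\vec{x}-\vec{b}_0\|^2\right)Q_{\vec{b}_0}(\mathrm{d}\vec{x}).
\end{equation}
Below, we use the inequality $\ov(Q,P)\ge\frac12\exp(-\KL(Q\,\|\,P))$; see \cite[Lemma 2.6]{tsybakov2009introduction}.

\begin{proposition}\label{prop:frozen}
Under Assumption \ref{as:setting}, $\pi_0$ is a prior, and
\begin{equation*}
\E\KL(Q_{\vec{b}}\,\|\,P^{\pi_0}_{\vec{b}})\le\sigma^2\rank(A),\qquad
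\E\ov(Q_{\vec{b}},P^{\pi_0}_{\vec{b}})\ge\tfrac12e^{-\sigma^2\rank(A)}.
\end{equation*}
\end{proposition}

\begin{proof}
Fix $\vec{b}$. Let $\vec{t}$ be the orthogonal projection of $\vec{y}-\vec{y}_0$ onto $\range(A)$, and let $\vec{w}=\sqrt{\lambda}A\vec{x}$. Then $P^{\pi_0}_{\vec{b}}\propto\exp(\vec{t}^T\vec{w})Q_{\vec{b}_0}$. Since $T$ is $1$-Lipschitz, Gaussian concentration gives
\begin{equation*}
\log\int e^{\vec{t}^T\vec{w}}\,\mathrm{d}Q_{\vec{b}_0}\le\int\vec{t}^T\vec{w}\,\mathrm{d}Q_{\vec{b}_0}+\tfrac12\|\vec{t}\|^2.
\end{equation*}
In particular, $\pi_0$ is a prior.

The distributions $Q_{\vec{b}}$ and $Q_{\vec{b}_0}$ are the images of $\Normal(\vec{z}_0+S^T\vec{t},I)$ and $\Normal(\vec{z}_0,I)$ under $\vec{z}\mapsto\vec{x}(\vec{z})$. Hence $\KL(Q_{\vec{b}}\,\|\,Q_{\vec{b}_0})\le\frac12\|\vec{t}\|^2$, and monotonicity of $T$ gives $\int\vec{t}^T\vec{w}\,\mathrm{d}Q_{\vec{b}}\ge\int\vec{t}^T\vec{w}\,\mathrm{d}Q_{\vec{b}_0}$. Therefore,
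\begin{equation*}
\KL(Q_{\vec{b}}\,\|\,P^{\pi_0}_{\vec{b}})=\KL(Q_{\vec{b}}\,\|\,Q_{\vec{b}_0})-\int\vec{t}^T\vec{w}\,\mathrm{d}Q_{\vec{b}}+\log\int e^{\vec{t}^T\vec{w}}\,\mathrm{d}Q_{\vec{b}_0}\le\|\vec{t}\|^2.
\end{equation*}
The claims follow from $\E\|\vec{t}\|^2=\sigma^2\rank(A)$ and Jensen's inequality.
\end{proof}

Thus, parts (i) and (ii) of Theorem \ref{thm:main} have the right order whenever $V$ is comparable to $\rank(A)$. The next examples cover the cases where $V$ is much smaller, with $M$ close to $I$ or close to $0$. They use generalized Tikhonov regularization and group sparsity with a single group.

\begin{proposition}\label{prop:examples}
Let $A=I$, $\lambda=1$, $k=0$ and $\vec{b}_0=\vec{0}$.
\begin{enumerate}
\item[(i)] For any symmetric $0\prec M\preceq I$, the function $f(\vec{x})=\frac12\vec{x}^T(M^{-1}-I)\vec{x}$ has mean Jacobian $M$, and there are a prior $\pi$ and a coupling with $\E\|\vec{x}-\vec{x}'\|^2=\sigma^2V$. If $M\succeq I/2$, then also
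\begin{equation*}
\E\KL(Q_{\vec{b}}\,\|\,P^\pi_{\vec{b}})\le2\sigma^2V,\qquad\E\ov(Q_{\vec{b}},P^\pi_{\vec{b}})\ge\tfrac12e^{-2\sigma^2V}.
\end{equation*}
\item[(ii)] Let $\sigma=1$, fix $0<\mu\le1/2$, and let $f(\vec{x})=(1-\mu)\sqrt{2n}\,\|\vec{x}\|$. Then $M=\mu_nI$ with $\mu_n\to\mu$, and for all sufficiently large $n$ there is a prior $\pi$ with $\E\ov(Q_{\vec{b}},P^\pi_{\vec{b}})\ge e^{-6V}$.
\end{enumerate}
\end{proposition}

\begin{proof}
In (i), we have $T(\vec{z})=M\vec{z}$ and $Q_{\vec{b}}=\Normal(M\vec{b},M^2)$. The prior with density $\exp(-\frac12\vec{x}^T(M^{-2}-I)\vec{x})$ has posterior $\Normal(M^2\vec{b},M^2)$. The coupling $\vec{x}'=\vec{x}-(M-M^2)\vec{b}$ gives the first claim. The expected divergence is $\frac12\sigma^2\|I-M\|_F^2$, which is at most $2\sigma^2V$ if $M\succeq I/2$. The overlap bound follows as before.

In (ii), let $\gamma=(1-\mu)\sqrt{2n}$. Then $T(\vec{z})=(1-\gamma/\|\vec{z}\|)_+\vec{z}$ with $\vec{z}\sim\Normal(\vec{0},2I)$. By rotational invariance, $M=\mu_nI$. Furthermore, $\tr(J)/n$ differs from $(1-\gamma/\|\vec{z}\|)_+$ by at most $1/n$, so $\mu_n\to\mu$. Hence $V/n\to\mu^2(1-\mu)^2\ge\mu^2/4$.

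Let $\pi$ be the point mass at $\vec{0}$. The expected overlap is then $\prob(\|\vec{z}\|\le\gamma)$. By Cram\'er's theorem for chi-square variables, this is $\exp(-n\omega+o(n))$, where
\begin{equation*}
\omega=\tfrac12\left((1-\mu)^2-1\right)-\log(1-\mu)=\mu^2+\sum_{j\ge3}\frac{\mu^j}{j}\le\tfrac43\mu^2.
\end{equation*}
Since $\omega<6\mu^2(1-\mu)^2$, the claim follows.
\end{proof}

For $\sigma=1$, the overlap exponent is therefore optimal up to a universal constant at every limiting value $\mu\in(0,1)$ of an isotropic mean Jacobian. Letting $\mu\to0$ in (ii) also shows that $\tr(M(I-M)^2)$ cannot replace $V$ in Theorem \ref{thm:main}(i), for any choice of the constant.

\section{Application to sparse linear inverse problems}\label{sec:sparsity}
We now give conditions under which $V$ is of the largest possible order, for the main regularization functions considered in \cite{everink2023sparse}. Let
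\begin{equation*}
f_0(\vec{x})=\gamma\sum_{j=1}^n\|D_j\vec{x}\|_p,\qquad p\in\{1,2\}.
\end{equation*}
For the lasso, $D_j\vec{x}=x_j$. For anisotropic or isotropic total variation, $D_j\vec{x}$ consists of the at most two forward differences at pixel $j$ of a one- or two-dimensional rectangular grid. We write $\chi_{\reals^n_+}$ for the function that is zero on the nonnegative orthant and infinite elsewhere.

\begin{assumption}\label{as:scaling}
The function $f$ is one of $f_0$, $\chi_{\reals^n_+}$ and $f_0+\chi_{\reals^n_+}$. For some $\kappa\ge1$, we have $\kappa^{-1}\le\gamma\le\kappa$, $n\ge8\kappa^4$ and
\begin{equation*}
\kappa^{-1}I\preceq\lambda A^TA+\delta L^TL\preceq\kappa I,\qquad
\lambda\|A\|_F^2\ge n/\kappa,\qquad
\lambda\|\vec{b}_0\|^2+\delta\|\vec{c}\|^2\le\kappa n.
\end{equation*}
\end{assumption}

The forward operator itself may be singular. For example, take $L=I$ and $\vec{c}=\vec{0}$, fix $\lambda$, $\delta$ and $\gamma$, and consider images with bounded pixel values. Then one value of $\kappa$ serves for all large $n$ in denoising, in inpainting with a fixed fraction of the pixels observed, and in deblurring with a fixed kernel of finite support.

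\begin{theorem}\label{thm:linear}
Under Assumptions \ref{as:setting} and \ref{as:scaling}, we have $V\ge\beta n$, where $\beta>0$ depends only on $\kappa$. Consequently,
\begin{equation}\label{eq:two_sided}
\tfrac12e^{-\sigma^2n}\le\sup_\pi\ \E\ov(Q_{\vec{b}},P^\pi_{\vec{b}})\le e^{-\alpha\beta\sigma^2n}.
\end{equation}
\end{theorem}

\begin{proof}
Given the bound on $V$, \eqref{eq:two_sided} follows from Theorem \ref{thm:main} and Proposition \ref{prop:frozen}. Suppose that the bound on $V$ fails. Then there is a sequence of problems, with the same $\kappa$ and the same type of $f$, along which $V/n\to0$. We write $O(n)$ and $o(n)$ for quantities whose ratio to $n$ is bounded or tends to zero along this sequence. We first show that the subgradient hardly depends on $\hat{\vec{b}}$, and then that this is incompatible with the form of $f$.

Let $\Sigma=(\hat{A}^T\hat{A})^{-1}$, and abbreviate $\vec{x}=\vec{x}(\vec{z})$ and $\vec{v}=\vec{v}(\vec{z})$. Since $f\ge f(\vec{0})$, we have $T(\vec{0})=\vec{0}$. If $\Pi$ is the orthogonal projector onto $\range(\hat{A})$, then $\|T(\vec{z})\|=\|T(\Pi\vec{z})\|\le\|\Pi\vec{z}\|$ and $\E\|\Pi\vec{z}\|^2\le(\kappa+2)n$. It follows that
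\begin{equation}\label{eq:moments}
\E\|\vec{x}\|^2+\E\|\vec{v}\|^2=O(n).
\end{equation}

Let $\vec{g}=S(\vec{z}-\vec{z}_0)\sim\Normal(\vec{0},(1+\sigma^2)I)$, which is independent of $\hat{\vec{c}}$. A bar will denote conditional expectation given $\hat{\vec{c}}$. Put $\vec{d}=T(\vec{z})-\overline{T(\vec{z})}-MS^T\vec{g}$. The Gaussian Poincar\'e inequality in $\vec{g}$, together with \eqref{eq:variance_J} and $\rank(N)\le n$, gives
\begin{equation*}
\E\|\vec{d}\|^2\le2\,\E\|(J-M)S^T\|_F^2\le2\tr(N)\le2\sqrt{nV}=o(n).
\end{equation*}
By \eqref{eq:optimality},
\begin{equation*}
\vec{v}=\bar{\vec{v}}+\vec{\eta}-\hat{A}^T\vec{d},\qquad\text{where }\vec{\eta}=\hat{A}^T(I-M)S^T\vec{g}.
\end{equation*}
The vector $\vec{\eta}$ is a centered Gaussian, independent of $\bar{\vec{v}}$, with $\Var(\eta_i)\le2\kappa$. For the $i$th unit vector $\vec{e}_i$, we have $\vec{x}+\vec{e}_i\in\dom(f)$, so
\begin{equation*}
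v_i\le f(\vec{x}+\vec{e}_i)-f(\vec{x})\le f_0(\vec{e}_i)\le4\kappa.
\end{equation*}
Hence $\sum_i\E(\bar{v}_i-4\kappa+\eta_i)_+\le\E\|\hat{A}^T\vec{d}\|_1=o(n)$. By \eqref{eq:moments} and Lemma \ref{lem:tails}, $\E\|\vec{\eta}\|^2=o(n)$, and therefore
\begin{equation}\label{eq:v_constant}
\E\|\vec{v}-\bar{\vec{v}}\|^2=o(n).
\end{equation}

Next, $\vec{x}=\Sigma(\hat{A}^T\vec{z}-\vec{v})$. Let $\vec{\zeta}=\sqrt{\lambda}\Sigma A^T\vec{g}$, a centered Gaussian vector independent of $\bar{\vec{x}}$. By \eqref{eq:v_constant} and Assumption \ref{as:scaling},
\begin{equation}\label{eq:zeta}
\E\|\vec{x}-\bar{\vec{x}}-\vec{\zeta}\|_1=o(n),\qquad\Cov(\vec{\zeta})\preceq2\kappa I,\qquad\E\|\vec{\zeta}\|^2\ge n/\kappa^3.
\end{equation}
If $f$ includes the nonnegativity constraint, then $(-\bar{x}_i-\zeta_i)_+\le|x_i-\bar{x}_i-\zeta_i|$. Lemma \ref{lem:tails} then gives $\E\|\vec{\zeta}\|^2=o(n)$, which contradicts \eqref{eq:zeta}.

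It remains to treat $f=f_0$. By the subgradient inequality, \eqref{eq:moments} and \eqref{eq:v_constant},
\begin{equation*}
\E\left[f_0(\vec{x})-f_0(\bar{\vec{x}})\right]\le\E\,\vec{v}^T(\vec{x}-\bar{\vec{x}})=\E(\vec{v}-\bar{\vec{v}})^T(\vec{x}-\bar{\vec{x}})=o(n).
\end{equation*}
Since $f_0$ is $4\kappa$-Lipschitz in the $l_1$ norm, \eqref{eq:zeta} gives $\E[f_0(\bar{\vec{x}}+\vec{\zeta})-f_0(\bar{\vec{x}})]\le o(n)$. On the other hand, the symmetry of $\vec{\zeta}$ and the triangle inequality give
\begin{equation*}
\E\|D_j(\bar{\vec{x}}+\vec{\zeta})\|_p\ge\E\max\left\{\|D_j\bar{\vec{x}}\|_p,\|D_j\vec{\zeta}\|_p\right\}.
\end{equation*}
Thus $\sum_j\E(\|D_j\vec{\zeta}\|_p-\|D_j\bar{\vec{x}}\|_p)_+=o(n)$. Apply Lemma \ref{lem:tails} to the at most $2n$ components of the vectors $D_j\vec{\zeta}$, with shifts $-\|D_j\bar{\vec{x}}\|_p$. This yields
\begin{equation}\label{eq:differences}
\sum_{j=1}^n\E\|D_j\vec{\zeta}\|^2=o(n).
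\end{equation}
For the lasso, this contradicts \eqref{eq:zeta}.

For total variation, take a path in the grid that visits each pixel once. Cut it into blocks of $\ell=\lceil8\kappa^4\rceil$ consecutive pixels, where the last block may be shorter. There are at most $n/\ell+1\le n/(4\kappa^4)$ blocks. On each block, the squared distance from $\vec{\zeta}$ to its block average is at most $\ell^2$ times the sum of the squared differences along the block. The block averages form an orthogonal projection of $\vec{\zeta}$ whose rank is the number of blocks. By \eqref{eq:differences} and $\Cov(\vec{\zeta})\preceq2\kappa I$, we obtain
\begin{equation*}
\E\|\vec{\zeta}\|^2\le2\kappa\cdot\frac{n}{4\kappa^4}+\ell^2o(n)=\frac{n}{2\kappa^3}+o(n),
\end{equation*}
which again contradicts \eqref{eq:zeta}.
\end{proof}

Consider a sequence of problems satisfying Assumption \ref{as:scaling} with a fixed $\kappa$. For $\sigma=1$, the overlap with every posterior is exponentially small in $n$. By Corollary \ref{cor:resampling}, exponentially many proposals are then needed to reach a constant overlap. By Theorem \ref{thm:main}(iii), every coupling with a posterior sample has a mean squared error per pixel of at least $\beta/(1156\kappa)$.

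The dependence on $\sigma$ determines how large a set of data one prior can serve. The best expected overlap tends to zero if and only if $\sigma^2n\to\infty$. By Proposition \ref{prop:frozen} and Pinsker's inequality, it tends to one if $\sigma^2n\to0$, and by \eqref{eq:two_sided} only then. The prior \eqref{eq:frozen} attains both thresholds, so no other prior enlarges its range of validity by more than a constant factor in $\sigma$.

\section{Conclusions and Further Research}
We have bounded how closely a regularized Gaussian can be matched by the posterior of a fixed prior. For a forward operator of full column rank, an exact match is possible only when $f$ is affine on an affine subspace. In general, the overlap is at most exponential in $-V$, and for piecewise linear $f$ this quantity measures the variation of the sparsity pattern. Under Assumption \ref{as:scaling}, the data dependence of the prior in \cite{everink2023sparse} therefore cannot be removed in high dimensions, even approximately. These results concern the Bayesian interpretation of the samples, and they make no claim about reconstruction accuracy or frequentist coverage.

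Several restrictions remain. The constants were not optimized, and $\alpha$ and $\beta$ are too small to give useful numerical bounds at moderate $n$. The noise precision is known and is the same in the likelihood and in the perturbation, so our results do not cover hierarchical samplers that update $\lambda$ or $\delta$ in \eqref{eq:rto}. Theorem \ref{thm:main} applies to underdetermined problems with $k=0$, such as sparse-angle tomography, but Theorem \ref{thm:linear} does not. The order of $V$ in that setting is left open.

\appendix
\section{A lemma on Gaussian tails}

\begin{lemma}\label{lem:tails}
For all $\Lambda,\epsilon>0$ there is $\epsilon'>0$ with the following property. Let $(\mu_j,\zeta_j)$ be at most $2n$ pairs of real random variables, where each $\zeta_j$ is a centered Gaussian independent of $\mu_j$. If
\begin{equation*}
\max_j\Var(\zeta_j)\le\Lambda,\qquad\sum_j\E|\mu_j|\le\Lambda n,\qquad\sum_j\Var(\zeta_j)\ge\epsilon n,
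\end{equation*}
then $\sum_j\E(\mu_j+\zeta_j)_+\ge\epsilon'n$.
\end{lemma}

\begin{proof}
The indices with $\Var(\zeta_j)<\epsilon/4$ contribute at most $\epsilon n/2$ to the total variance. Hence at least $\epsilon n/(2\Lambda)$ indices have $\Var(\zeta_j)\ge\epsilon/4$. At most $\epsilon n/(4\Lambda)$ indices have $\E|\mu_j|>4\Lambda^2/\epsilon$. By Markov's inequality, at least $\epsilon n/(4\Lambda)$ indices therefore satisfy both $\Var(\zeta_j)\ge\epsilon/4$ and $\prob(\mu_j\ge-8\Lambda^2/\epsilon)\ge1/2$. By independence, we can take
\begin{equation*}
\epsilon'=\frac{\epsilon}{8\Lambda}\,\E\left(\frac{\sqrt{\epsilon}}{2}\,g-\frac{8\Lambda^2}{\epsilon}\right)_+>0,
\end{equation*}
where $g\sim\Normal(0,1)$.
\end{proof}

\end{document}
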